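\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{When Negative Curvature Steps Lead to a Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directions of negative curvature are added to gradient methods to keep them away from saddle points. We show that they can have the opposite effect. A squared slack variable can create saddle points that satisfy the second-order necessary conditions. The gradient method almost surely avoids the simplest of these, but the negative curvature method of Goldfarb, Mu, Wright and Zhou can converge to them linearly from a solid cone of starting points. We give a criterion for this that is sharp apart from its cases of equality. On the trust-region subproblem the criterion holds for all small step sizes. For a cubic objective on the unit ball of $\R^n$ and a random start, the gradient method finds a global minimizer with probability one, while the negative curvature method converges to a saddle point with probability $1-e^{-\Omega(n)}$. A small change in the method removes these traps.
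\end{abstract}

\section{Introduction}

Can negative curvature steps make a gradient method converge to a saddle point that it would otherwise avoid? We study this question for the method of Goldfarb, Mu, Wright and Zhou \cite{GMWZ}, which solves equality-constrained problems by combining the negative gradient with a leftmost eigenvector of the Hessian. Its cluster points satisfy the second-order necessary conditions. For inequality constraints its authors suggest squared slack variables, and caution that these may create further points satisfying the same conditions. They do not examine whether the method is drawn to such points.

Earlier work gives little reason to expect harm. Curvilinear searches along negative curvature directions \cite{McC,MS,Gold} and their successors \cite{GLRT,CR} never converge to a \emph{strict} saddle, where the Hessian has a negative eigenvalue. Gradient methods avoid strict saddles from almost every start \cite{Lee,MB}. Second-order methods can stop at degenerate saddles \cite{AG}, but the standard example $z^3$ traps the gradient method as well. Ding and Wright \cite{DW}, extending an argument of Bertsekas, identify the second-order critical points of a squared-slack problem with the weak second-order points of the original one. This describes the possible limits without saying which of them attract. Closest in spirit is Li's nonsmooth example \cite{Li}, in which stochastic subgradient iterates are attracted to a nonminimizer that the subgradient flow avoids. We know of no earlier example in which negative curvature steps create the attraction.

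We show that {\em they do so at the simplest saddles introduced by a squared slack variable}. Near such a saddle the iterates descend along a ridge on which the slack $z$ vanishes. The leftmost eigenvector points across the ridge with a slight tilt. Because of the tilt, its descent orientation can point toward the crest. The method then corrects $z$ by geometrically decreasing amounts, each time toward zero, much as bisection would. After rescaling, it follows the map $\eta\mapsto(\eta-\sign\eta)/q$, where $q$ is the contraction factor of the gradient step. This map and its threshold $q=1/2$ are familiar from expansions in noninteger bases \cite{Ren} and analog-to-digital conversion \cite{DDGV}. We derive it from the algorithm and use it to determine when the saddle attracts a set of positive measure.

\paragraph{Organization.} Section \ref{sec:pre} recalls the method and defines the saddles under study. Section \ref{sec:main} proves the criterion, applies it to problems on the unit ball, and discusses a remedy. Two lemmas are proved in the appendix.

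\section{Preliminaries}\label{sec:pre}

Consider the problem
\begin{equation}\label{eq:nlp}
\text{minimize}\quad f(x)\qquad\text{subject to}\quad c_0(x)\le0,\quad c_i(x)=0,\ \ i=1,\dots,m,
\end{equation}
with $C^\infty$ data on $\R^n$ and $m\ge0$. Any further inequalities are taken to be already converted to equations, with their slacks included in $x$. The squared-slack problem is to minimize $f$ over
\[
\Omega=\{y=(x,z)\;|\;c_0(x)+z^2=0,\ c_1(x)=\dots=c_m(x)=0\}.
\]
Where the constraint gradients are linearly independent (LICQ), $\Omega$ is a manifold. The generalized gradient $\G$ and Hessian $\Hs$ of \cite{GMWZ} are the Riemannian gradient and Hessian of $f$, the latter extended by zero on the normal space. A point is \emph{second-order critical} if $\G=0$ and $\Hs\succeq0$. Near a point satisfying LICQ, the nearest-point map $\Pi_\Omega$ is smooth, and its derivative at points of $\Omega$ is the projection onto the tangent space. For small tangent vectors $e$ we have, locally uniformly in $y$ \cite{AM,GMWZ},
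\begin{equation}\label{eq:taylor}
f(\Pi_\Omega(y+e))=f(y)+\G(y)^\top e+\tfrac12e^\top\Hs(y)e+O(\|e\|^3).
\end{equation}

\paragraph{The method.} Algorithm 1 of \cite{GMWZ} has parameters $\sigma,\rho\in(0,1)$ and $\alpha,\epsilon,t_0>0$. Write $\G_k=\G(y_k)$. If $\|\G_k\|\ge\epsilon$, set $\lambda_k=0$ and $d_k=0$. Otherwise take the smallest eigenvalue $\lambda_k^{\min}$ of $\Hs(y_k)$ and a unit eigenvector $v_k$, and set
\[
\lambda_k=\min\{\lambda_k^{\min},0\},\qquad d_k=|\lambda_k|\sign(-v_k^\top\G_k)\,v_k .
\]
The next iterate is $y_{k+1}=\Pi_\Omega(y_k-t\G_k+t^\alpha d_k)$, where $t$ is the first of $t_0,\rho t_0,\rho^2t_0,\dots$ for which
\begin{equation}\label{eq:armijo}
f(y_{k+1})-f(y_k)\le-\sigma\big(t\|\G_k\|^2+\tfrac12t^{2\alpha}|\lambda_k|^3\big).
\end{equation}
When $v_k^\top\G_k=0$, we allow the sign to take any of the values $0,\pm1$. We call this the \emph{negative curvature method}. The \emph{gradient method} is the same iteration with $\lambda_k=0$ and $d_k=0$ throughout.

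\paragraph{Saddles created by the slack.} Let $y^\star=(x^\star,0)\in\Omega$ satisfy LICQ, and normalize $f(y^\star)=0$. The tangent space at $y^\star$ is the orthogonal sum of the $z$-axis and the common null space of $\nabla c_0(x^\star)^\top,\dots,\nabla c_m(x^\star)^\top$. We identify this null space isometrically with $\R^\nu$ and assume $\nu\ge1$. Projecting $y-y^\star$ onto the tangent space gives local coordinates $(u,z)\in\R^\nu\times\R$ on $\Omega$. Since $(u,-c_0)$ are coordinates on $\{c_1=\dots=c_m=0\}$, the objective is a smooth function of $(u,z^2)$.

\begin{definition}[Cusp saddle]
The point $y^\star$ is a cusp saddle if the Taylor polynomial of $f$ of degree four is
\begin{equation}\label{eq:cusp}
\tfrac12u^\top Au-\tfrac12(p^\top u)z^2+\tfrac{\gamma}{8}z^4+F_3(u)-\tfrac12F_2(u)z^2+F_4(u),
\end{equation}
where $F_j$ is homogeneous of degree $j$, $A\succ0$, and $D:=\frac12(p^\top A^{-1}p-\gamma)>0$.
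\end{definition}

A cusp saddle is second-order critical on $\Omega$. It is not a local minimizer, because $f=-Dz^4/4+O(z^6)$ along $u=\frac12z^2A^{-1}p$. In terms of \eqref{eq:nlp}, $x^\star$ is a KKT point at which $c_0$ is active with zero multiplier. The Hessian of the Lagrangian is positive definite along the boundary, but negative in some direction pointing into the feasible set. Cusp saddles are thus the simplest of the additional second-order critical points mentioned in \cite{GMWZ}. A single vanishing multiplier is among the degeneracies that occur in generic one-parameter families of problems \cite{JJT}.

\section{Convergence to a Cusp Saddle}\label{sec:main}

We first determine which way $d_k$ points near a cusp saddle, and then describe the starting points that lead to it.

\subsection{Generalized gradient and Hessian near the saddle}

\begin{assumption}\label{ass}
\begin{description}
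\item[(a)] $y^\star$ is a cusp saddle.
\item[(b)] No eigenvector of $A$ is orthogonal to $p$.
\item[(c)] $t_0\|A\|<\min\{1,\,2(1-\sigma)\}$.
\end{description}
\end{assumption}

Condition (b) holds for generic $(A,p)$, and it forces the eigenvalues of $A$ to be simple. Let $\mu$ be the smallest one, and choose its unit eigenvector $\xi$ so that $p^\top\xi>0$. We write
\[
b=p^\top\xi,\qquad\tau=t_0^\alpha,\qquad B=I-t_0A\succ0,\qquad q=\|B\|=1-t_0\mu,\qquad r=\|(u,z)\|.
\]
Near $y^\star$ the smallest eigenvalue $\ell$ of $\Hs$ on the tangent space is simple, hence smooth. Let $v$ be its unit eigenvector with positive $z$-component. The key lemma shows that the sign of $\G^\top v$ is decided by terms of third order.

\begin{lemma}\label{lem:key}
We have $\ell=-p^\top u+O(r^2)$ and $\G^\top v=zS(u,z)$, where $S$ is smooth and
\begin{equation}\label{eq:S}
S=E(u)-Dz^2+O(r^3),\qquad E(u):=F_2(u)-p^\top A^{-1}\big(\nabla F_3(u)+(p^\top u)u\big).
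\end{equation}
\end{lemma}
\begin{proof}
This is proved in Section \ref{app:key}.
\end{proof}

For $s\in\{-1,0,1\}$ define the smooth map $\Phi_s(y)=\Pi_\Omega(y-t_0\G+s\tau\ell v)$. Suppose that $y_k$ is near $y^\star$, so that $\|\G_k\|<\epsilon$, and that $t_0$ is accepted. Then
\begin{equation}\label{eq:sign}
y_{k+1}=\Phi_{s_k}(y_k),\qquad s_k=\begin{cases}\sign(z_kS(y_k))&\text{if }\ell(y_k)<0,\\0&\text{otherwise.}\end{cases}
\end{equation}
The gradient method has $s_k=0$. By Lemma \ref{lem:key},
\begin{equation}\label{eq:lin}
\Phi_s(u,z)=L_s(u,z)+O(r^2),\qquad L_s(u,z):=(Bu,\ z-s\tau p^\top u).
\end{equation}
Each $L_s$ is invertible, so each $\Phi_s$ is a diffeomorphism near $y^\star$. The reflection $R(u,z)=(u,-z)$ preserves $\Omega$ and $f$, and $v(Ry)=-Rv(y)$. Hence $\Phi_{-s}\circ R=R\circ\Phi_s$.

\subsection{Basin of the negative curvature method}

Fix a coordinate ball $U$ around $y^\star$. A sequence of iterates that stays in $U$ and converges to $y^\star$ is called a \emph{local run}. Let $\B$ and $\B_0$ be the sets of starting points of local runs of the negative curvature method and the gradient method, respectively.

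\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following hold for every sufficiently small $U$.
\begin{description}
\item[(a)] $\B_0$ lies in a Lipschitz hypersurface, and so has measure zero.
\item[(b)] If
\begin{equation}\label{eq:crit}
q>\tfrac12\qquad\text{and}\qquad q^2E(\xi)>\tau^2b^2D,
\end{equation}
then $\B$ contains all points near the origin of a nonempty open cone in the coordinates $(u,z)$. The runs from these points converge linearly.
\item[(c)] If either inequality in \eqref{eq:crit} is strictly reversed, then $\B$ has measure zero.
\item[(d)] If $q<\frac12$ and $(1-q)^2E(\xi)>\tau^2b^2D$, then $\B$ has Hausdorff dimension $\nu+\log2/\log(1/q)$.
\end{description}
\end{theorem}

\begin{remark}
If $E(\xi)>0$, then \eqref{eq:crit} holds for all small $t_0$, whatever the other parameters are. In case (b) the basin has positive lower density at $y^\star$. A restart from a uniformly random point of a small ball around $y^\star$ therefore returns to $y^\star$ with a probability that stays bounded below as the ball shrinks.
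\end{remark}

The proof uses four more lemmas. Below, $C$ denotes constants that need not be increased when $U$ shrinks.

\begin{lemma}\label{lem:run}
For small $U$, the following hold for both methods.
\begin{description}
\item[(a)] At points of $U$ with $f\ge0$, we have $|\ell|\le C\|\G\|$ and the step $t_0$ is accepted.
\item[(b)] Every local run satisfies $f(y_k)\ge0$, $|z_k|\le C\|u_k\|$ and $r_k\le Cr_0q^k$.
\item[(c)] Along a local run with $y_0\ne y^\star$, the vectors $u_k/\|u_k\|$ converge to an eigenvector of $A$.
\end{description}
\end{lemma}
\begin{proof}
(a) Put $\tilde u=u-\frac12z^2A^{-1}p$ and $a=\|u\|+z^2$. Expanding in $(u,z^2)$ gives
\[
f=\tfrac12\tilde u^\top A\tilde u-\tfrac D4z^4+O(a^3),\qquad\nabla_uf=A\tilde u+O(a^2).
\]
If $f\ge0$, the first identity gives $a\le C\|\tilde u\|$, and the second then gives $a\le C\|\G\|$. Therefore
\begin{equation}\label{eq:PL}
|\ell|+\sqrt f\le Ca\le C\|\G\|.
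\end{equation}
The trial step $-t_0\G+\tau d$ thus has norm $O(\|\G\|)$. Since $\G^\top d\le0$ and $\|\Hs d\|\le\ell^2$, equation \eqref{eq:taylor} bounds the change in $f$ by
\[
-t_0\big(1-\tfrac12t_0\|\Hs\|\big)\|\G\|^2+O(\|\G\|^3).
\]
As $y\to y^\star$ we have $\|\Hs\|\to\|A\|$. Assumption \ref{ass}(c) and \eqref{eq:PL} now give \eqref{eq:armijo}.

(b) The values $f_k=f(y_k)$ are nonincreasing and tend to $0$, so (a) applies at every iterate. We use the standard telescoping argument \cite{AMA}. By \eqref{eq:armijo} and \eqref{eq:PL},
\[
\|y_{k+1}-y_k\|\le C\|\G_k\|\le C\big(\sqrt{f_k}-\sqrt{f_{k+1}}\big).
\]
Summing from $k$ onward gives $|z_k|\le C\sqrt{f_k}\le C(\|u_k\|+z_k^2)$, and hence $|z_k|\le C\|u_k\|$. It follows from \eqref{eq:lin} that
\begin{equation}\label{eq:u}
u_{k+1}=Bu_k+O(\|u_k\|^2).
\end{equation}
Thus $\|u_{k+1}\|\le q(1+C\|u_k\|)\|u_k\|$. This gives geometric decay, so the product of the factors $1+C\|u_k\|$ is bounded. The bound on $r_k$ follows.

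(c) By (b), \eqref{eq:u} and the invertibility of $B$, no $u_k$ vanishes. The vectors $w_k=u_k/\|u_k\|$ satisfy $w_{k+1}=Bw_k/\|Bw_k\|$ up to summable errors. For a unit vector $w$, Cauchy--Schwarz gives $\|B^2w\|/\|Bw\|\ge\|Bw\|$, with equality only at eigenvectors. Hence $\|Bw_k\|$ converges, and every cluster point of $w_k$ is an eigenvector of $B$ with this limit as its eigenvalue. There are two such unit vectors and $w_{k+1}-w_k\to0$, so $w_k$ converges.
\end{proof}

Next we compare two runs. If $\nu\ge2$, fix $\bar q$ strictly between $q$ and the second largest eigenvalue of $B$. Let $\mathcal F_\delta$ be the set of starting points of local runs with $s_k=\sign z_k$, $z_k\ne0$ and $r_k\le\delta\bar q^{\,k}$ for all $k$. If $\nu=1$, let $\mathcal F_\delta$ be empty.

\begin{lemma}\label{lem:comp}
For small $U$ and $\delta$, the following hold.
\begin{description}
\item[(a)] If two local runs share the signs $s_0,\dots,s_{N-1}$, their differences satisfy
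\[
|\Delta z_N-\Delta z_0|\le\tfrac12|\Delta z_0|+C\|\Delta u_0\|.
\]
\item[(b)] $\B_0$ and $\mathcal F_\delta$ each lie in a Lipschitz hypersurface.
\end{description}
\end{lemma}
\begin{proof}
Put $M=\tau\|p\|/(1-q)$. Every $L_s$ is nonexpansive in the norm $\|(u,z)\|_*=M\|u\|+|z|$.

(a) The derivative of $\Phi_s-L_s$ is $O(r)$. For $k<N$, the differences $\Delta_k=(\Delta u_k,\Delta z_k)$ therefore satisfy
\begin{equation}\label{eq:diff}
\Delta_{k+1}=L_{s_k}\Delta_k+e_k,\qquad\|e_k\|_*\le C(r_k+r_k')\|\Delta_k\|_*,
\end{equation}
where $r_k'$ refers to the second run. By Lemma \ref{lem:run}(b), shrinking $U$ makes $\sum_k(r_k+r_k')$ as small as we wish. We may thus assume $\|\Delta_k\|_*\le2\|\Delta_0\|_*$ and $\sum_k\|e_k\|_*\le\frac12\|\Delta_0\|_*$. The product $L_{s_{N-1}}\cdots L_{s_0}$ changes the $z$-component of $\Delta_0$ by at most $M\|\Delta u_0\|$. Adding the propagated errors proves (a).

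(b) For two local runs of the gradient method, let $N\to\infty$ in (a). This gives $|\Delta z_0|\le C\|\Delta u_0\|$, so $\B_0$ lies in a Lipschitz graph.

For a run defining $\mathcal F_\delta$, the reflection symmetry shows that $(u_{k+1},|z_{k+1}|)$ is obtained from $(u_k,|z_k|)$ by applying $\Phi_1$ and then $(u,z)\mapsto(u,|z|)$. The last map is nonexpansive and preserves $u$. Apply the estimate in \eqref{eq:diff} to two such folded runs. Their distance stays at most $2\|\Delta_0\|_*$, and so
\[
\Delta u_{k+1}=B\Delta u_k+O(\delta\bar q^{\,k}\|\Delta_0\|_*).
\]
Multiply by $q^{-k-1}\xi^\top$ and sum over $k$. Since $q^{-k}\Delta u_k\to0$, we obtain $|\xi^\top\Delta u_0|\le C\delta\|\Delta_0\|_*$. For small $\delta$, this makes $\xi^\top u$ a Lipschitz function of the remaining coordinates on $\mathcal F_\delta$.
\end{proof}

For a sequence $s=(s_0,s_1,\dots)$ of signs, define its tail sums by $\theta_k(s)=\sum_{j\ge0}s_{k+j}q^j$. They satisfy
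\begin{equation}\label{eq:theta}
q\theta_{k+1}=\theta_k-s_k,\qquad|\theta_k|\le1/(1-q).
\end{equation}

\begin{lemma}\label{lem:code}
There is a set $\mathcal N$ of Hausdorff dimension at most $\nu$ such that every local run of the negative curvature method starting outside $\mathcal N$ has $s_k=\pm1$ for all large $k$, and
\[
\limsup_{k\to\infty}\ \tau^2b^2D\,\theta_k^2\le E(\xi).
\]
\end{lemma}
\begin{proof}
Since $\partial_z^2S\ne0$ on $U$, the set $\{zS=0\}$ lies in the union of the hypersurfaces $\{z=0\}$, $\{\partial_zS=0\}$ and $\{S=0,\ \partial_zS\ne0\}$. Let $\mathcal N$ consist of $\B_0\cup\mathcal F_\delta\cup\{zS=0\}$ and its preimages under all finite compositions of the maps $\Phi_s|_U$. By Lemma \ref{lem:comp}(b), its dimension is at most $\nu$.

Take a local run starting outside $\mathcal N$. Let $\zeta=\lim u_k/\|u_k\|$, with $B\zeta=q_\zeta\zeta$, and put $b_\zeta=p^\top\zeta\ne0$. Then $\ell(y_k)=-(b_\zeta+o(1))\|u_k\|$. If $b_\zeta<0$, the run eventually takes only gradient steps and enters $\B_0$, which is excluded. Hence $b_\zeta>0$, and $s_k=\pm1$ for large $k$. The numbers $\eta_k=z_k/(\tau b_\zeta\|u_k\|)$ are bounded by Lemma \ref{lem:run}(b). By \eqref{eq:lin} and \eqref{eq:S},
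\begin{equation}\label{eq:eta}
q_\zeta\eta_{k+1}=\eta_k-s_k+o(1),\qquad\frac{S(y_k)}{\|u_k\|^2}=E(\zeta)-\tau^2b_\zeta^2D\eta_k^2+o(1).
\end{equation}

Suppose that $S(y_k)<0$ for some sufficiently large $k$. Then $s_k=-\sign\eta_k$, and the first relation gives $|\eta_{k+1}|\ge|\eta_k|+\frac12$. The second relation, used at $k$ and $k+1$, gives $S(y_{k+1})<0$. By induction $\eta_k$ is unbounded, a contradiction. So $S(y_k)>0$ and $s_k=\sign z_k$ for all large $k$.

If $\zeta\ne\xi$, then $q_\zeta<\bar q$ and the run enters $\mathcal F_\delta$, which is also excluded. Thus $\zeta=\xi$. The bounded sequence $\eta_k-\theta_k$ satisfies $\eta_k-\theta_k=q(\eta_{k+1}-\theta_{k+1})+o(1)$, so it tends to zero. The claim follows from \eqref{eq:eta} and $S(y_k)>0$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $0<\beta<1/q$, and let $\Sigma_\beta$ be the set of $s\in\{\pm1\}^{\mathbb N}$ with $|\theta_k(s)|\le\beta$ for all $k$. The number $n_N$ of distinct prefixes of length $N$ in $\Sigma_\beta$ satisfies $n_Nq^N\to0$.
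\end{lemma}
\begin{proof}
This is proved in Section \ref{app:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is contained in Lemma \ref{lem:comp}(b).

For (b) and (d) we construct a cone. Write $u=u^1\xi+u'$ with $u'\perp\xi$, and put $\eta=z/(\tau bu^1)$. Given $\beta>0$ with
\begin{equation}\label{eq:beta}
E(\xi)>\tau^2b^2D\beta^2,
\end{equation}
let
\[
\K=\{0<u^1<\delta,\quad\|u'\|\le\kappa u^1,\quad|\eta|\le\beta\}.
\]
Fix a tolerance $\omega>0$, and choose first $\kappa>0$ and then $\delta>0$ small. Then $\K\subset U$. By \eqref{eq:cusp}, Lemma \ref{lem:key} and \eqref{eq:beta}, we have $f>0$, $\ell<0$ and $S>0$ on $\K$. So on $\K$ the method applies $\Phi_s$ with $s=\sign z$, where $s$ is arbitrary if $z=0$. By \eqref{eq:lin}, the image of a point of $\K$ under any $\Phi_s$ satisfies
\begin{equation}\label{eq:cone}
u^1_+=qu^1+O\big((u^1)^2\big),\qquad\|u'_+\|\le\kappa u^1_+,\qquad|q\eta_+-\eta+s|\le\omega .
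\end{equation}
The middle inequality holds because $B$ has norm less than $q$ on $\xi^\perp$, and the last because the error is $O(\kappa+\delta)$. In particular $0<u^1_+<\delta$. An orbit that stays in $\K$ converges to $y^\star$, and $u^1_k/(q^ku^1_0)$ stays between two positive constants.

\emph{Part (b).} By \eqref{eq:crit}, some $\beta$ with $1/q<\beta<1/(1-q)$ satisfies \eqref{eq:beta}. Then $\max\{1,\beta-1\}<q\beta$. On $\K$ the sign used by the method gives $|\eta-s|\le\max\{1,\beta-1\}$. For small $\omega$, \eqref{eq:cone} yields $|\eta_+|<\beta$. Hence $\K$ is invariant and $\K\subset\B$.

\emph{Part (c).} Two local runs sharing their first $N$ signs satisfy $|\Delta z_0|\le C(q^N+\|\Delta u_0\|)$, by Lemmas \ref{lem:run}(b) and \ref{lem:comp}(a). Dividing $\R^\nu$ into cubes of side $q^N$ gives the following covering property:
\begin{equation}\label{eq:cover}
\begin{gathered}\text{the starting points of local runs with $N$ prescribed initial signs}\\ \text{are covered by $Cq^{-\nu N}$ sets of diameter at most $Cq^N$.}\end{gathered}
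\end{equation}
If $q<\frac12$, take $\beta=1/(1-q)<1/q$. Otherwise the second inequality of \eqref{eq:crit} is reversed, and we take $\beta\in(0,1/q)$ with $E(\xi)<\tau^2b^2D\beta^2$. In both cases, \eqref{eq:theta} and Lemma \ref{lem:code} show that every local run starting outside $\mathcal N$ has a tail whose sign sequence lies in $\Sigma_\beta$. By \eqref{eq:cover}, the starting points of such tails form a set of outer measure at most $Cn_Nq^N$ for every $N$. This set is null by Lemma \ref{lem:count}, and so are its countably many preimages under compositions of the $\Phi_s|_U$. These preimages and $\mathcal N$ cover $\B$.

\emph{Part (d).} Put $\chi=\log2/\log(1/q)$. The argument just given, with all $2^N$ prefixes allowed, shows that $\B$ has dimension at most $\nu+\chi$.

For the lower bound, choose $\beta$ satisfying \eqref{eq:beta} with $1/(1-q)<\beta<1/q$, and take
\[
0<\omega<\min\{\beta-1-q\beta,\ 1-q\beta\}.
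\]
Fix $u_0$ with $(u_0,0)\in\K$ and fix $s\in\{\pm1\}^{\mathbb N}$. Regard the orbit $y_{k+1}=\Phi_{s_k}(y_k)$ as a function of $z_0$. By \eqref{eq:cone}, for either sign, $\eta=\beta$ implies $\eta_+>\beta$ and $\eta=-\beta$ implies $\eta_+<-\beta$. The intermediate value theorem therefore gives nested compact intervals $I_N$ such that $y_0,\dots,y_N\in\K$ for $z_0\in I_N$, and $\eta_N$ equals $-\beta$ and $\beta$ at the two endpoints. Choose $z_0(s)\in\bigcap_NI_N$. Its orbit stays in $\K$, so \eqref{eq:cone} gives
\[
s_k\eta_k\ge1-q\beta-\omega>0\quad\text{for all }k.
\]
Thus $s_k=\sign z_k$, and the orbit is a local run of the method.

If $s$ and $s'$ first differ at index $N$, the two values of $z_N$ have opposite signs and magnitudes at least $u_0^1q^N/C$. Lemma \ref{lem:comp}(a) then gives $|z_0(s)-z_0(s')|\ge u_0^1q^N/C$, whereas $|\theta_0(s)-\theta_0(s')|\le2q^N/(1-q)$. So $z_0(s)\mapsto\theta_0(s)$ is a Lipschitz map onto the Cantor set $\{\sum_j\pm q^j\}$, which has positive $\chi$-dimensional Hausdorff measure. The slice of $\B$ over $u_0$ therefore has positive $\chi$-dimensional measure, for an open set of $u_0$. By the slicing inequality \cite[Theorem 7.7]{Mat}, the upper integral over $u_0$ of the measures of the slices is at most a constant times the $(\nu+\chi)$-dimensional measure of $\B$. The latter is thus positive.
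\end{proof}

\subsection{Examples on the unit ball}

If $f$ is quadratic and $c_0,\dots,c_m$ are affine, then $F_2=F_3=0$ and $E(\xi)=-b^2/\mu<0$. Under Assumption \ref{ass}, such problems have no trap. A curved constraint changes this. For $\|x\|\le1$, the set $\Omega$ is the unit sphere of $\R^{n+1}$, the first of the feasible sets tabulated in \cite{GMWZ}.

\paragraph{The trust-region subproblem.} Let $f(x)=\frac12(x-x^\star)^\top Q(x-x^\star)$ with $\|x^\star\|=1$. Suppose that $Q$ is positive definite on $(x^\star)^\perp$ and has a negative eigenvalue. Let $A$, $p$ and $\gamma$ be the blocks of $Q$ in the splitting $(x^\star)^\perp\oplus\R x^\star$. Since $x=u+\sqrt{1-r^2}\,x^\star$ on $\Omega$,
\[
f=\tfrac12u^\top Au-\tfrac12r^2\,p^\top u+\tfrac\gamma8r^4+O(r^5).
\]
This is \eqref{eq:cusp} with $F_3=-\frac12\|u\|^2p^\top u$ and $F_2=-\frac\gamma2\|u\|^2$. The Schur complement of $A$ in $Q$ is $-2D$, so $D>0$. Substitution in \eqref{eq:S} gives $E(u)=D\|u\|^2$, and $D$ cancels from \eqref{eq:crit}.

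\begin{corollary}
For this problem, under Assumption \ref{ass}(b) and (c), the basin $\B$ has nonempty interior if
\[
t_0\mu<\tfrac12\qquad\text{and}\qquad t_0\mu+t_0^\alpha b<1 .
\]
It has measure zero if either inequality is strictly reversed.
\end{corollary}

For instance, take $f=\frac12x_1^2+x_1(x_2-1)$ on the unit disc, with $x^\star=(0,1)$, $\alpha=2$ and $\sigma\le\frac12$. Here $\mu=b=1$. For $t_0<\frac12$ the basin contains a sector. For $\frac12<t_0<1$ it has dimension $1+\log2/\log(1/(1-t_0))$.

\paragraph{A trap for nearly all starting points.} The two methods can also have opposite global behavior. Consider the cubic
\[
f_h(x)=\tfrac12w\,(w-w^2-1+\|x\|^2),\qquad w=x_1+h,
\]
on the unit ball of $\R^n$.

\begin{theorem}
Fix $\sigma,\rho,\alpha$ and $\epsilon$. For every sufficiently small $t_0$ there are $h>0$ and $\vartheta\in(0,1)$ with the following property. For every $n\ge2$, if $y_0$ is uniformly distributed on $\Omega$, then
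\begin{description}
\item[(a)] the gradient method converges to a global minimizer of $f_h$ with probability one;
\item[(b)] with probability at least $1-\vartheta^{\,n-1}$, the negative curvature method converges to a point that is not a local minimizer.
\end{description}
\end{theorem}
\begin{proof}
On $\Omega$ the objective equals $\psi(x_1,z)=\frac12(w^2-w^3-wz^2)$. Write $y_0=(x_1,x',z)$, where $x'\ne0$ almost surely. Let $V$ be spanned by the $x_1$-axis, $(0,x',0)$ and the $z$-axis. At points of $\Omega\cap V$ the vector $\G$ lies in $V$, and $\Hs$ preserves $V$ and $V^\perp$. On $V$ both agree with their counterparts for $n=2$. On $V^\perp$, the matrix $\Hs$ acts as the scalar
\begin{equation}\label{eq:extra}
-x_1\partial_{x_1}\psi-z\,\partial_z\psi .
\end{equation}

First take $n=2$ and $h=0$. The points $(0,\pm1,0)$ are cusp saddles with $u=x_1$, $A=p=1$, $\gamma=0$, $F_3=-u^3/2$ and $F_2=0$. Hence $D=E(\xi)=\frac12$. The other critical points are nondegenerate: the minimizers $(\frac12,0,\pm\frac{\sqrt3}2)$, the saddle $(1,0,0)$, and the local maximizers $(-1,0,0)$ and $(\frac23,\pm\frac{\sqrt5}3,0)$. For small $h$ these persist, and the cusp saddles move to $(-h,\pm\sqrt{1-h^2},0)$. No new critical points appear, since near each cusp saddle $(w,z)$ are coordinates in which $\psi$ does not depend on $h$. The two minimizers are mirror images, so both are global.

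Choose $t_0$ so small that Assumption \ref{ass}(c) and \eqref{eq:crit} hold at $h=0$. We also require that, for $n=2$ and all $h\in[0,1]$, the gradient method always accepts $t_0$ and its iteration map is a diffeomorphism of the sphere. This holds for small $t_0$, by \eqref{eq:taylor} and because the map is $C^1$-close to the identity.

(a) The run stays in $V$, where it is a run for $n=2$ whose starting point has a density. Its gradients and steps tend to zero, and there are finitely many critical points, so it converges. Every nonminimizing critical point has a local basin of measure zero, by the stable manifold theorem or Theorem \ref{thm:main}(a). The preimages of these basins under the iteration map are null as well.

(b) The choice of $\K$ in Theorem \ref{thm:main}(b) depends only on bounds for derivatives of the data and on the margins in the strict inequalities. We may therefore use the same $\beta$ and $\delta$ at $(-h,\sqrt{1-h^2},0)$ for all small $h$. On $\K$ the scalar \eqref{eq:extra} is $O((\delta+h)u^1)$, while $\ell\le-u^1/2$. For small $\delta$ and $h$, the leftmost eigenvector thus lies in $V$. Runs from $\K$ then coincide with those for $n=2$ and converge to the saddle.

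Fix such an $h\in(0,\delta)$. The point $(0,1,0)$ has coordinates $(u,z)=(h,0)$, so it is interior to $\K$. Hence there is $a\in(0,1)$, independent of $n$, such that $(x_1,\|x'\|,z)\in\K$ whenever $x_1^2+z^2\le a$. The variable $x_1^2+z^2$ has the distribution $\mathrm{Beta}(1,\frac{n-1}2)$, so this event has probability $1-(1-a)^{(n-1)/2}$.
\end{proof}

\subsection{Discussion: removing the trap}

In the trap, the negative curvature step is comparable in length to the gradient step. Yet it lowers $f$ by only $O(\|\G_k\|^3)$, while the gradient step lowers it by a multiple of $\|\G_k\|^2$. Comparing the predicted decreases, an idea used in \cite{GLRT,CR}, is enough to escape.

\begin{proposition}
Modify the method by resetting $\lambda_k$ and $d_k$ to zero whenever $|\lambda_k|^3\le\|\G_k\|^2$. Under Assumption \ref{ass}, the starting points of its local runs form a set of measure zero. If $\Omega$ is compact and satisfies LICQ, all its cluster points are still second-order critical.
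\end{proposition}
\begin{proof}
A local run has $f\ge0$. For small $U$, Lemma \ref{lem:run}(a) gives $|\lambda_k|^3\le C\|\G_k\|^3\le\|\G_k\|^2$. The run therefore takes only gradient steps and starts in $\B_0$.

For the second claim, the accepted step sizes are bounded below by a positive constant \cite[Lemma 4]{GMWZ}. That estimate concerns one iteration at a time and includes the case $\lambda_k=0$, $d_k=0$. By \eqref{eq:armijo}, $\G_k$ and the retained eigenvalues tend to zero. The discarded ones have magnitude at most $\|\G_k\|^{2/3}$.
\end{proof}

Without this change, a small perturbation of the problem need not help. Almost every run from $\K$ avoids $z=0$, so any finite number of its iterates depend continuously on the data. Given positive stopping tolerances for $\|\G_k\|$ and $|\lambda_k|$, such a start leads to termination near $y^\star$ on all sufficiently close problems, including those that satisfy strict complementarity.

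Theorem \ref{thm:main} does not cover equality in \eqref{eq:crit}, initial steps violating Assumption \ref{ass}(c), or several active inequalities with zero multipliers. It also relies on exact eigenvectors, as in Algorithm 1 of \cite{GMWZ}. Since $\G^\top v$ is of third order, an approximate eigenvector can be oriented differently.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

Near $y^\star$, the set $\Omega$ is the graph over its tangent space of a map $\varphi(u,z)=O(r^2)$ that is even in $z$. In these coordinates the metric and the Hessian form are
\[
g_{ij}=\delta_{ij}+\partial_i\varphi^\top\partial_j\varphi,\qquad H_{ij}=\partial_{ij}f-\partial_{ij}\varphi^\top\sum_{k,l}g^{kl}\,\partial_l\varphi\,\partial_kf .
\]
The sum is $O(r^2)$, and evenness makes $\partial_z\varphi$ and $\partial_u\partial_z\varphi$ both $O(|z|)$. Hence $g=I+O(r^2)$ and $g_{uz}=O(r|z|)$. From \eqref{eq:cusp} we obtain
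\[
H_{uu}=A+\nabla^2F_3(u)+O(r^2),\qquad H_{uz}=-z\big(p+\nabla F_2(u)+O(r^2)\big),\qquad H_{zz}=-p^\top u+O(r^2).
\]
Scale the eigenvector so that its coordinates are $W=(W_u,1)$. It solves $HW=\ell gW$, with $\ell=O(r)$. The first $\nu$ rows give $W_u=O(|z|)$, and the last row then gives $\ell=-p^\top u+O(r^2)$. Returning to the first rows, we find
\[
W_u=z\big(J^{-1}(p+\nabla F_2(u))+O(r^2)\big),\qquad J:=A+\nabla^2F_3(u)+(p^\top u)I .
\]
The derivatives of the objective are
\[
\nabla_uf=Au+\nabla F_3(u)-\tfrac12z^2p+O(r^3),\qquad\partial_zf=z\big(-p^\top u-F_2(u)+\tfrac\gamma2z^2+O(r^3)\big).
\]
Euler's identity $\nabla^2F_3(u)u=2\nabla F_3(u)$ gives
\[
J^{-1}\nabla_uf=u-A^{-1}\big(\nabla F_3(u)+(p^\top u)u+\tfrac12z^2p\big)+O(r^3).
\]
Using the symmetry of $J$ and $u^\top\nabla F_2(u)=2F_2(u)$, we conclude that
\begin{align*}
\partial_zf+W_u^\top\nabla_uf&=z\Big(-p^\top u-F_2(u)+\tfrac\gamma2z^2+p^\top u+2F_2(u)\\
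&\qquad\quad-p^\top A^{-1}\big(\nabla F_3(u)+(p^\top u)u\big)-\tfrac12z^2p^\top A^{-1}p+O(r^3)\Big)\\
&=z\big(E(u)-Dz^2+O(r^3)\big).
\end{align*}
Dividing by $(W^\top gW)^{1/2}=1+O(r^2)$ gives $\G^\top v$. This function is smooth and odd in $z$, so $S$ is smooth. \qed

\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}

Put $a=1-q\beta>0$, and let $\Lambda$ be the compact set $\theta_0(\Sigma_\beta)$. By \eqref{eq:theta}, every $s\in\Sigma_\beta$ has $s_k\theta_k\ge a$. Thus $\Lambda$ avoids $(-a,a)$, and $T(\theta)=(\theta-\sign\theta)/q$ maps $\Lambda$ into itself. The set $\Lambda$ contains no interval, since $T$ would stretch it into arbitrarily long intervals inside $\Lambda$.

Suppose that $\Lambda$ has positive measure, and let $\theta\in\Lambda$ be a density point. The map $T^N$ carries the interval of radius $aq^N/2$ about $\theta$ affinely onto the interval of radius $a/2$ about $T^N\theta$. The proportion of the latter occupied by $\Lambda$ therefore tends to one. Passing to a convergent subsequence of $T^N\theta$, we obtain an interval in which $\Lambda$ has full measure. Being closed, $\Lambda$ contains this interval, a contradiction. So $\Lambda$ is null.

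Two sequences in $\Sigma_\beta$ that first differ at an index $j<N$ have values of $\theta_0$ at least $2aq^j$ apart. The $aq^N$-neighborhood of $\Lambda$ thus contains $n_N$ disjoint intervals of length $2aq^N$. Its measure tends to zero because $\Lambda$ is compact and null. \qed

\end{document}
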